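\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\content}{\mathsf{c}}

\title{The Exact Equilibrium--Welfare Tradeoff in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who tolerate small losses relative to their best responses can sustain outcomes with higher social welfare. We determine exactly how much welfare such tolerance guarantees in finite discounted stochastic games with nonnegative rewards. Normalize the largest attainable sum of utilities to one, and let agent $i$ tolerate a loss of $\epsilon_i$. Then every game has a stationary equilibrium, within these tolerances, whose welfare is at least
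\[
\min_{\alpha\ge0,\ \sum_i\alpha_i=1}\ \sum_{i=1}^n\frac{\alpha_i\epsilon_i}{\max\{\epsilon_i,\,1-\alpha_i\}}.
\]
This bound is the best possible for every number of agents and every tolerance profile. It does not depend on the states, the actions or the discount factor, and it equals $n\epsilon/(n-1)$ for a small common tolerance $\epsilon$. For small tolerances, exceeding it by any constant is NP-hard, even when the social optimum is itself an exact pure equilibrium. We also determine the exact guarantee for history-dependent strategies, which for a common tolerance is the much larger $n\epsilon^{1-1/n}-(n-1)\epsilon$. The case $n=2$ closes a gap left open for bimatrix games in 2015.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A designer of a multi-agent system wants behavior that is both stable and efficient. The two goals can conflict completely, since every equilibrium may waste almost all of the attainable welfare. A natural compromise is to ask each agent to forgo a small gain from deviating, and then to select the best outcome that everyone is willing to accept.

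\citet{KDS26} develop this approach for stochastic games. Each agent has its own tolerance level, and the agents use single-bit signals to learn the best stationary equilibrium within those tolerances. Varying the tolerances moves the system from non-cooperative to cooperative behavior. The authors identify the resulting tradeoff between stability and welfare as a fundamental one about which little is known. Their regret bounds take the best tolerated equilibrium as a benchmark and leave its value undetermined. This raises the question that decides whether the approach is worthwhile: \emph{how much welfare does a given tolerance profile secure?}

It is not clear in advance that tolerance secures anything. An efficient outcome may need a long run of coordinated actions, and a small probability of cooperating at each state completes that run with exponentially small probability. Even for two agents and a single stage, the general bounds known to us are far apart: of order $\epsilon^2$ from below and $\sqrt\epsilon$ from above \citep{CFJ15}.

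This paper answers the question exactly for additive welfare, for every number of agents and every profile of heterogeneous tolerances. Our main result gives the fraction of the social optimum that stationary strategies can guarantee in all discounted stochastic games. The guarantee is attained by a content/discontent rule. At each state, an agent follows the social optimum if its best-response value is below a personal fraction of the optimal social value, and best responds if it is above. An accounting argument charges every loss of welfare to an agent who is compensated for it, which removes all dependence on the horizon. A race with a single non-absorbing state shows that the guarantee cannot be improved.

The same formula marks a computational limit. For small tolerances, it is NP-hard to distinguish games in which an exact pure equilibrium is fully efficient from games in which no tolerated equilibrium does noticeably better than the universal guarantee.

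We then determine the exact guarantee for history-dependent strategies and find that stationarity is costly. Two agents who each tolerate a loss of $1\%$ of the optimum can always secure $19\%$ of it with history-dependent strategies, but only $2\%$ with stationary ones. With pure strategies they can secure nothing. For three or more agents, stationarity also removes every guarantee for fairness-sensitive objectives such as the product of utilities.

\subsection{Related Works}\label{sec:lit}

Stochastic games were introduced by \citet{Shapley53}, and \citet{Fink64} proved that discounted games have stationary equilibria. We use a fixed-point argument of the same type, with an extra option and an endogenous threshold for each agent. Payoff-based dynamics that select efficient outcomes or efficient equilibria were developed by \citet{MYP14} and \citet{PY12}, and with single-bit feedback by \citet{KDS25,KDS26}. We take the heterogeneous-tolerance formulation and the content/discontent vocabulary from this literature. Those works concern how to reach the optimal equilibrium, while we determine how good it must be.

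The ratio between the best equilibrium and the optimum is the price of stability \citep{ADKTWR08}. The effect of approximate equilibrium on efficiency has been quantified for congestion games \citep{CKS11,CJ26}. \citet{Radner80} and \citet{BM04} showed that a small tolerance can sustain substantial profits in oligopoly models.

The closest work for general games is \citet{CFJ15}. They show that every bimatrix game with entries in $[0,1]$ has an $\epsilon$-equilibrium with at least a fraction $(1-\sqrt{1-\epsilon})^2$ of the optimal welfare. For $\epsilon\ge1/2$ they obtain the tight fraction $2\sqrt\epsilon-\epsilon$. We show that the latter is the answer for every $\epsilon$, and extend it to many agents with different tolerances. Our history-dependent construction shares their idea of placing some probability on the optimal profile, and it resembles the commitment types of \citet{KMRW82}. That idea does not give stationary strategies. We know of no earlier guarantee for stationary equilibria of general stochastic games that is uniform in the discount factor.

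Finding an exact equilibrium with high welfare is NP-hard in normal-form games \citep{CS08} and in stochastic games with stationary strategies \citep{UW11}. Like the latter work, our reduction encodes a truth assignment in a stationary strategy. In bimatrix games, a constant tolerance lets one approach the welfare of the best exact equilibrium in quasi-polynomial time \citep{LMM03}, and this running time is essentially necessary under the exponential time hypothesis \citep{BKW15}. \citet{BHT26} give an algorithm for an approximate constrained-equilibrium problem in concurrent stopping games. Our hardness result holds for constant tolerances and has the largest possible gap.

The rest of the paper proceeds as follows. Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:constructions} describes the constructions. Sections~\ref{sec:results} and~\ref{sec:proofs} contain the main results and their proofs. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:closed}--\ref{app:sat} prove three technical lemmas.

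\section{Problem Formulation}\label{sec:problem}

Consider a stochastic game $\langle S,\{A_i,r_i\}_{i\in N},p,\gamma\rangle$ with agents $N=\{1,\dots,n\}$, where $n\ge2$. The state set $S$ and the action sets $A_i$ are finite. The rewards $r_i(s,a)$ are nonnegative, $p(s_+\mid s,a)$ is the transition kernel, and $\gamma\in[0,1)$. Play starts at $s_0$, and a strategy profile $\pi$ gives agent $i$ the utility
\[
U_i(\pi):=\E\Big[\sum_{t\ge0}\gamma^t r_i(s_t,a_t)\Big].
\]

Agents randomize independently. A \emph{stationary} strategy assigns a distribution over $A_i$ to each state. A \emph{history-dependent} strategy is a probability distribution over maps from the agent's observation histories to its actions. An agent observes the states and its own actions. Our results hold whether or not it also observes its rewards or the actions of others.

\begin{definition}[Equilibrium]
Let $B_i(\pi):=\max_{\tilde\pi_i}U_i(\tilde\pi_i,\pi_{-i})$, where the maximum ranges over all history-dependent strategies. Given a tolerance profile $\epsilon=(\epsilon_i)_{i\in N}$, the profile $\pi$ is an \emph{$\epsilon$-equilibrium} if
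\[
e_i(\pi):=B_i(\pi)-U_i(\pi)\le\epsilon_i\qquad\text{for all }i.
\]
\end{definition}

Against stationary opponents, an agent faces a Markov decision process (MDP) and has a pure stationary best response. For pure stationary profiles, the definition therefore agrees with that of \citet{KDS26}.

\begin{definition}[Social Welfare]
The social welfare is $\SW(\pi):=\sum_iU_i(\pi)$. A game is \emph{normalized} if $\max_\pi\SW(\pi)=1$.
\end{definition}

Every game with a positive optimum can be normalized by rescaling, so tolerances are measured as fractions of the optimum. Weighted sums are covered by multiplying each agent's rewards and tolerance by its weight. In a normalized game all utilities lie in $[0,1]$, and we take $\epsilon\in(0,1]^n$ throughout.

\begin{definition}[Welfare Guarantee]
The \emph{welfare guarantee} of a class of strategies at $\epsilon$ is
\[
\inf_{\text{normalized games}}\ \sup\big\{\SW(\pi):\ \pi\text{ is an $\epsilon$-equilibrium in the class}\big\},
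\]
where the infimum ranges over $n$-agent games with any states, actions and discount factor, and $\sup\varnothing:=0$.
\end{definition}

\begin{remark}\label{rem:pure}
Pure strategies have guarantee zero as soon as two agents have tolerance below one. Let these two agents play matching pennies once for a prize of one, and give each a third action that makes all payoffs zero. In every pure profile with positive welfare, the loser gains one by deviating. We therefore allow randomization.
\end{remark}

\section{Content/Discontent Equilibria}\label{sec:constructions}

A public lottery that selects the optimum with probability $\min_i\epsilon_i$, and an exact equilibrium otherwise, respects all tolerances. Stationary and independent strategies cannot imitate it, for two reasons:
\begin{itemize}
\item A stationary strategy randomizes afresh at every visit, so an agent cannot remember that it has decided to cooperate.
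\item Cooperation at a rarely visited state costs an agent little, but it can greatly increase the deviation gain of another agent who is able to steer play there.
\end{itemize}
We first describe a stationary rule that overcomes both difficulties. We then describe a rule that uses memory, and finally the games that limit every stationary rule.

\subsection{Stationary Threshold Rule}\label{sec:threshold}

Write $r:=\sum_ir_i$. Let $V(s)$ be the optimal value of the MDP in which a planner chooses the joint action and receives $r$, and let $a^*(s)$ be an optimal joint action. In a normalized game, $V(s_0)=1$. The \emph{social loss} of a joint action is
\begin{equation}\label{eq:loss}
D(s,a):=V(s)-r(s,a)-\gamma\sum_{s_+}p(s_+\mid s,a)V(s_+).
\end{equation}
Thus $D\ge0$ and $D(s,a^*(s))=0$.

Given a stationary profile $\pi$, let $b_i(s)$ and $Q_i(s,a_i)$ be the optimal value and action-value functions in the MDP that agent $i$ faces against $\pi_{-i}$. We have $b_i(s)=\max_{a_i}Q_i(s,a_i)$ and $b_i(s_0)=B_i(\pi)$.

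Give each agent an extra symbol $\content$, for \emph{content}. At state $s$, agent $i$ draws from a distribution $x_i(s)$ on $A_i\cup\{\content\}$. If it draws $\content$, it plays $a_i^*(s)$. Otherwise it is \emph{discontent} and plays the action drawn. The family $x$ induces an ordinary stationary profile $\pi$.

\begin{definition}[Threshold Profile]\label{def:threshold}
Given thresholds $\theta\in(0,1]^n$, assign the score $Q_i(s,a_i)$ to each $a_i\in A_i$ and the score $\theta_iV(s)$ to $\content$. We call $x$ a \emph{$\theta$-threshold profile} if every $x_i(s)$ is supported on the elements of maximal score.
\end{definition}

An agent is thus content when $b_i(s)<\theta_iV(s)$, best responds when $b_i(s)>\theta_iV(s)$, and may randomize at equality. The score of $\content$ only defines the rule, and no payment is made. We will choose the thresholds by a fixed-point argument, so that each agent either has threshold one or uses up its tolerance exactly.

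\subsection{Private-bit Rule}\label{sec:bit}

An agent with memory can decide once and for all. Fix a pure target profile $\pi^\circ$. Before play, agent $i$ privately draws one bit and is content with probability $q_i$. A content agent follows $\pi_i^\circ$ forever. A discontent agent plays a strategy $\sigma_i$ that is a best response to the others, whose bits it does not see. We will make each $q_i$ as large as the tolerance allows.

\subsection{Race Games}\label{sec:race}

We describe examples as games that end at a random time and pay the agents when they end. If every stage ends the game with probability at least $\beta\in(0,1)$, this is a discounted game with $\gamma=1-\beta$. To see this, take the expected payment at a stage as its reward, divide the continuation probabilities by $\gamma$, and send the remaining probability to an absorbing state with zero rewards.

Let $z:[0,1]\to[0,1]^n$ be a continuous, coordinatewise nondecreasing \emph{prize path} with $z(0)=0$. For an integer $L\ge2$, set
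\[
\lambda_\ell:=\frac{L^{-\ell}}{2n}\quad(\ell=0,\dots,L+1),\qquad\kappa:=\lambda_{L+1}.
\]
The \emph{race} has one non-absorbing state. At each stage, every agent either waits, which has speed zero, or chooses a level $\ell\in\{0,\dots,L\}$, which has speed $\lambda_\ell$. Exactly one of the following then occurs:
\begin{itemize}
\item Agent $i$ wins, with probability equal to its speed. It receives $z_i(\ell/L)$ rounded down to a multiple of $1/L$, where $\ell$ is its level. The others receive nothing and the game ends.
\item The race expires with no payment, with probability $\kappa$.
\item The stage repeats, with the remaining probability.
\end{itemize}
One may think of extracting a common resource, where faster extraction wastes more of it. By giving up a negligible part of its prize, any agent can be much faster than any fixed stationary profile whose prizes are not already negligible.

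\section{Main Results}\label{sec:results}

For $\epsilon\in(0,1]^n$, define
\begin{align}
\Lambda(\epsilon)&:=\min_{\alpha\ge0,\ \sum_i\alpha_i=1}\ \sum_{i\in N}\frac{\alpha_i\epsilon_i}{\max\{\epsilon_i,\,1-\alpha_i\}},\label{eq:Lambda}\\
\Phi(\epsilon)&:=\min_{j\in N}\ \min_{q\in(0,1]^{N\setminus\{j\}}}\Big\{\prod_{i\ne j}q_i+\sum_{i\ne j}\epsilon_i\Big(\frac1{q_i}-1\Big)\Big\}.\label{eq:Phi}
\end{align}

\begin{theorem}\label{thm:stationary}
For every $n\ge2$ and $\epsilon\in(0,1]^n$, the welfare guarantee of stationary strategies equals $\Lambda(\epsilon)$. More precisely:
\begin{itemize}
\item[(i)] Every normalized game has a stationary $\epsilon$-equilibrium with welfare at least $\Lambda(\epsilon)$.
\item[(ii)] For every $\eta>0$, there is a normalized game with one non-absorbing state in which every stationary $\epsilon$-equilibrium has welfare at most $\Lambda(\epsilon)+\eta$.
\end{itemize}
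\end{theorem}

Many games have equilibria far better than this guarantee. The next theorem shows that they cannot be recognized efficiently, even in the most favorable case.

\begin{theorem}\label{thm:hard}
Fix $n\ge2$, $\epsilon\in(0,\frac1{5n}]^n$ and $\eta>0$. Given a normalized $n$-agent game, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(a)] Some pure stationary profile is an exact equilibrium and has welfare $1$.
\item[(b)] Every stationary $\epsilon$-equilibrium has welfare at most $\Lambda(\epsilon)+\eta$.
\end{itemize}
This holds with a constant number of actions and with $1/(1-\gamma)$ polynomial in $|S|$.
\end{theorem}

Here $\eta$ is understood to be small enough that the cases are disjoint. By Theorem~\ref{thm:stationary}, the best stationary $\epsilon$-equilibrium always has welfare in $[\Lambda(\epsilon),1]$, so the gap cannot be widened. Case (b) also covers pure profiles. Hence the theorem applies to the optimal-equilibrium problem of \citet{KDS26}, and it continues to apply if the algorithm may answer with a mixed profile.

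\begin{theorem}\label{thm:history}
For every $n\ge2$ and $\epsilon\in(0,1]^n$, the welfare guarantee of history-dependent strategies equals $\Phi(\epsilon)$. The infimum is attained by a one-stage game, so $\Phi(\epsilon)$ is also the guarantee for normal-form games.
\end{theorem}

The following closed forms are derived in Appendix~\ref{app:closed}.

\begin{lemma}\label{lem:closed}
For a common tolerance $\epsilon$,
\[
\Phi=n\epsilon^{1-1/n}-(n-1)\epsilon,\qquad\text{and}\qquad\Lambda=\frac{n}{n-1}\,\epsilon\quad\text{if }\epsilon\le\Big(1-\frac1n\Big)^2.
\]
For two agents with $\epsilon_1\le\epsilon_2$,
\[
\Phi=2\sqrt{\epsilon_1}-\epsilon_1,\qquad\Lambda=\min\big\{2\sqrt{\epsilon_1\epsilon_2},\ 2\sqrt{\epsilon_1}-\epsilon_1\big\}.
\]
\end{lemma}

The proof of Theorem~\ref{thm:history} also settles the problem of \citet{CFJ15}, in which the entries, rather than the optimum, are normalized.

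\begin{corollary}\label{cor:bimatrix}
For every $\epsilon\in(0,1]$, every bimatrix game with entries in $[0,1]$ has an $\epsilon$-equilibrium with at least a fraction $2\sqrt\epsilon-\epsilon$ of the optimal welfare. This fraction cannot be improved.
\end{corollary}

\begin{remark}\label{rem:perfect}
A linear guarantee does not depend on threats at unvisited states. For every $\theta\in(0,1]$, there is a single stationary profile such that, from \emph{every} state $s$, no agent can gain more than $\theta V(s)$ and the welfare is at least $\theta V(s)$. We verify this in Subsection~\ref{sec:final1}.
\end{remark}

\section{Proofs of Theorems \ref{thm:stationary}, \ref{thm:hard} and \ref{thm:history}}\label{sec:proofs}

The two halves of Theorem~\ref{thm:stationary} mirror each other. In a race, an agent who wins a prize $\theta_i$ with probability $\alpha_i$ has utility about $\alpha_i\theta_i$ and deviation gain about $(1-\alpha_i)\theta_i$. Our first proposition shows that a threshold profile performs at least this well in every game. The second shows that a suitable race permits nothing better.

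\begin{proposition}\label{prop:shares}
Let $\pi$ be induced by a $\theta$-threshold profile of a normalized game. Then there are $\alpha_i\ge0$ with $\sum_i\alpha_i\ge1$ such that
\begin{equation}\label{eq:shares}
U_i(\pi)\ge\alpha_i\theta_i\qquad\text{and}\qquad e_i(\pi)\le(1-\alpha_i)\theta_i\qquad\text{for all }i.
\end{equation}
\end{proposition}

\begin{proof}
Let $m_{i,t}=1$ if agent $i$ draws $\content$ at stage $t$, and $m_{i,t}=0$ otherwise. Write $r_{i,t}$, $r_t$ and $D_t$ for the values of $r_i$, $r$ and $D$ at $(s_t,a_t)$. Define
\begin{equation}\label{eq:alpha}
\alpha_i:=\E\sum_{t\ge0}\gamma^t\Big[m_{i,t}\,r_{i,t}+(1-m_{i,t})(r_t+D_t)\Big]\ \ge0.
\end{equation}

At every stage, the brackets in \eqref{eq:alpha} sum over $i$ to at least $r_t+D_t$. If some agent is discontent, its bracket alone has this value. If all are content, then $a_t=a^*(s_t)$, so $D_t=0$ and the brackets sum to $r_t$. Telescoping \eqref{eq:loss}, as in the performance difference lemma \citep{KL02}, gives
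\[
\sum_i\alpha_i\ge\E\sum_{t\ge0}\gamma^t(r_t+D_t)=V(s_0)=1.
\]

Next, let $Z_i(s):=\max\{b_i(s)-\theta_iV(s),0\}$. We claim that
\begin{equation}\label{eq:drift}
Z_i(s_t)\le\E\Big[(1-m_{i,t})\big(r_{i,t}-\theta_i(r_t+D_t)\big)+\gamma Z_i(s_{t+1})\ \Big|\ s_t\Big].
\end{equation}
It suffices to check this conditionally on each element in the support of $x_i(s_t)$.

If agent $i$ draws $\content$, then $\theta_iV(s_t)\ge b_i(s_t)$. The left side is zero and the right side is nonnegative.

If it draws $a_i\in A_i$, then $Q_i(s_t,a_i)=b_i(s_t)\ge\theta_iV(s_t)$. The other agents draw independently. Hence, with expectations conditional on $s_t$ and on this draw, the Bellman equation and \eqref{eq:loss} give
\[
b_i(s_t)=\E[r_{i,t}+\gamma b_i(s_{t+1})],\qquad V(s_t)=\E[r_t+D_t+\gamma V(s_{t+1})].
\]
Subtract $\theta_i$ times the second identity from the first. The left side becomes $Z_i(s_t)$, and $b_i-\theta_iV\le Z_i$ at $s_{t+1}$. This proves \eqref{eq:drift}.

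Since $Z_i$ is bounded, iterating \eqref{eq:drift} yields
\begin{align*}
Z_i(s_0)&\le\E\sum_{t\ge0}\gamma^t(1-m_{i,t})\big(r_{i,t}-\theta_i(r_t+D_t)\big)\\
&=U_i(\pi)-\E\sum_{t\ge0}\gamma^t\Big[m_{i,t}\,r_{i,t}+\theta_i(1-m_{i,t})(r_t+D_t)\Big]\ \le\ U_i(\pi)-\theta_i\alpha_i,
\end{align*}
where the last step uses $\theta_i\le1$ and $r_i\ge0$. The two inequalities in \eqref{eq:shares} follow from $Z_i(s_0)\ge0$ and $Z_i(s_0)\ge B_i(\pi)-\theta_i$.
\end{proof}

We now turn to races. For a stationary profile, let $R_i$ be agent $i$'s expected prize, and let $R_i^\star$ be the largest expected prize it can obtain by changing its own strategy. Let $\Sigma$ be $\kappa$ plus the sum of the agents' expected speeds. The following lemma is proved in Appendix~\ref{app:race}.

\begin{lemma}\label{lem:race}
Fix a prize path $z$. For every stationary profile of the race, there are $y\in[0,1]$ and $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$ such that
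\[
R_i\le\alpha_iz_i(y)+o(1)\qquad\text{and}\qquad R_i^\star\ge z_i(y)-o(1)\qquad\text{for all }i.
\]
The errors vanish as $L\to\infty$, uniformly over profiles. If $\Sigma<L\kappa$, one can take $y=1$.
\end{lemma}

We choose the prize path according to the tolerances. Fix a minimizer $\bar\alpha$ in \eqref{eq:Lambda} and set
\[
\bar\theta_i:=\frac{\epsilon_i}{\max\{\epsilon_i,1-\bar\alpha_i\}}.
\]
Then $\Lambda(\epsilon)=\sum_i\bar\alpha_i\bar\theta_i$, and
\begin{equation}\label{eq:bar}
(1-\bar\alpha_i)\bar\theta_i\le\epsilon_i,\quad\text{with equality if }\bar\theta_i<1.
\end{equation}
For $h\in[\max_i\bar\theta_i,1]$, the \emph{critical path of height $h$} has up to two legs. On the first, $z_i=\min\{c,\bar\theta_i\}$ as $c$ increases from $0$ to $\max_i\bar\theta_i$. If $h>\max_i\bar\theta_i$, a second leg follows the straight segment from $\bar\theta$ to $(h,\dots,h)$.

\begin{proposition}\label{prop:critical}
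Fix a critical path. Consider stationary profiles of the associated races, along a sequence $L\to\infty$, such that $R_i^\star-R_i\le\epsilon_i+o(1)$ for all $i$. Then $\limsup\sum_iR_i\le\Lambda(\epsilon)$.
\end{proposition}

\begin{proof}
Pass to a subsequence that attains the limit superior and along which the $y$ and $\alpha$ of Lemma~\ref{lem:race} converge. Writing $z=z(y)$ for the limiting prizes, we obtain
\begin{equation}\label{eq:limit}
(1-\alpha_i)z_i\le\epsilon_i,\qquad\sum_i\alpha_i\le1,\qquad\limsup\sum_iR_i\le\sum_i\alpha_iz_i.
\end{equation}

Suppose that $z$ lies on the second leg and $z\ne\bar\theta$. Then $\bar\theta_i<z_i\le1$ for every $i$. By \eqref{eq:bar} and \eqref{eq:limit}, $1-\alpha_i\le\epsilon_i/z_i<1-\bar\alpha_i$ for every $i$. This gives $\sum_i\alpha_i>1$, a contradiction.

Hence $z_i=\min\{c,\bar\theta_i\}$ for some $c\le1$. Whenever $\bar\theta_i<c$, we have $z_i=\bar\theta_i<1$, and the same two relations give $\alpha_i\ge\bar\alpha_i$. Writing $u_+:=\max\{u,0\}$, we conclude that
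\[
\sum_i\alpha_iz_i\le c-\sum_i\alpha_i(c-\bar\theta_i)_+\le c-\sum_i\bar\alpha_i(c-\bar\theta_i)_+=\sum_i\bar\alpha_i\min\{c,\bar\theta_i\}\le\Lambda(\epsilon).\qedhere
\]
\end{proof}

\subsection{Final Step for Theorem \ref{thm:stationary}}\label{sec:final1}

\emph{Part (i).} Consider pairs $(x,\theta)$, where $x$ is as in Subsection~\ref{sec:threshold} and $\theta\in\prod_i[\epsilon_i,1]$. They form a nonempty compact convex set. Map $(x,\theta)$, with induced profile $\pi$, to the set of all $(x',\theta')$ such that:
\begin{itemize}
\item each $x_i'(s)$ is supported on the elements of maximal score, with scores computed from $(x,\theta)$;
\item each $\theta_i'$ maximizes $\theta_i'\,(\epsilon_i-e_i(\pi))$ over $[\epsilon_i,1]$.
\end{itemize}
The values of a discounted MDP are continuous in its rewards and transitions, so the scores and $e_i(\pi)$ are continuous in $(x,\theta)$. The correspondence therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(x,\theta)$. In particular, $x$ is a $\theta$-threshold profile. Let $\alpha$ be given by Proposition~\ref{prop:shares}.

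If $e_i(\pi)>\epsilon_i$, then $\theta_i=\epsilon_i$, and \eqref{eq:shares} gives $e_i(\pi)\le\epsilon_i$, a contradiction. Thus $\pi$ is an $\epsilon$-equilibrium.

If $e_i(\pi)<\epsilon_i$, then $\theta_i=1$. If $e_i(\pi)=\epsilon_i$, then \eqref{eq:shares} gives $(1-\alpha_i)\theta_i\ge\epsilon_i$. In either case, $\theta_i\ge\epsilon_i/\max\{\epsilon_i,1-\alpha_i\}$, and so
\[
U_i(\pi)\ge\frac{\alpha_i\epsilon_i}{\max\{\epsilon_i,1-\alpha_i\}}.
\]
The right side is nondecreasing in $\alpha_i$. Since $\sum_j\alpha_j\ge1$, the inequality remains true when $\alpha$ is replaced by $\alpha/\sum_j\alpha_j$. Summing over $i$ gives $\SW(\pi)\ge\Lambda(\epsilon)$.

\emph{Part (ii).} Take the race on the critical path of height $1$. At most one prize is paid, so the optimal welfare is at most $1$. Some agent has prize $1$ at level $L$. If it chooses that level while the others wait, the welfare is $L/(L+1)$. Thus the optimum lies in $[L/(L+1),1]$.

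An $\epsilon$-equilibrium of the normalized race therefore satisfies $R_i^\star-R_i\le\epsilon_i$ in the original units. Its normalized welfare is at most $(1+1/L)\sum_iR_i$. By Proposition~\ref{prop:critical}, this is at most $\Lambda(\epsilon)+\eta$ for all stationary $\epsilon$-equilibria once $L$ is large. This proves Theorem~\ref{thm:stationary}.\qed

\medskip
For Remark~\ref{rem:perfect}, fix all thresholds at $\theta$ and apply Kakutani's theorem to $x$ alone. Definition~\ref{def:threshold} does not involve the initial state. Run from any state $s$, the proof of Proposition~\ref{prop:shares} gives $\alpha_i\ge0$ with $\sum_i\alpha_i\ge V(s)$, utilities at least $\theta\alpha_i$, and deviation gains at most $\theta(V(s)-\alpha_i)$.

\subsection{Final Step for Theorem \ref{thm:hard}}

We reduce from 3-SAT. Uniform $\alpha$ in \eqref{eq:Lambda} gives $\Lambda(\epsilon)\le\sum_i\epsilon_i/(n-1)\le2/(5n)$. By \eqref{eq:bar},
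\[
\bar\theta_i\le\bar\alpha_i\bar\theta_i+\epsilon_i\le\Lambda(\epsilon)+\epsilon_i<1/n.
\]
The critical path of height $1/n$ therefore exists and ends at $(1/n,\dots,1/n)$.

Given a formula with $M$ clauses and an integer $L$, put $\beta:=\kappa^3/M^2$. The game has a root, one state for each clause, and one state for each variable and each negated variable. A \emph{fair ending} pays $1/n$ to every agent. A \emph{restart} moves to a uniformly random clause.
\begin{itemize}
\item Play starts at the root, where the agents play the race on the critical path of height $1/n$. The expiry event is replaced by a fair ending with probability $\beta$ and a restart with probability $\kappa-\beta$.
\item At every other state, a fair ending occurs first with probability $\beta$. Otherwise the next two rules apply.
\item At a clause, agent 2 chooses one of its three literals, and play moves to that literal.
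\item At a literal, agent 2 chooses whether to \emph{halt} and agent 1 chooses whether to \emph{gamble}. Halting ends the game with no payment. If agent 2 does not halt and agent 1 gambles, then with probability $1/(2n)$ the game ends and pays $1$ to agent 1 alone, and otherwise play moves to the opposite literal. If neither halts nor gambles, there is a restart.
\end{itemize}
Actions can be duplicated to make the action sets the same at all states. This is a discounted game with $\gamma=1-\beta$. No ending pays more than $1$ in total, and a fair ending is certain if everyone waits and nobody halts or gambles. So the game is normalized. For fixed $L$ it has a constant number of actions and is constructed in polynomial time.

\emph{Satisfiable formulas.} Fix a satisfying assignment. Everyone waits at the root, agent 1 never gambles, and agent 2 chooses true literals and halts exactly at false ones. Each agent receives $1/n$, and only agent 1 could ever be paid more. A gamble at a true literal is worth at most $1/(2n)+\beta/n\le1/n$ to it, because a failure leads to a false literal. Hence the function equal to $\beta/n$ at false literals and $1/n$ at all other non-absorbing states solves its Bellman optimality equation. Case (a) holds.

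\emph{Unsatisfiable formulas.} We use the following lemma, proved in Appendix~\ref{app:sat}.

\begin{lemma}\label{lem:sat}
Suppose that the formula is unsatisfiable. For a stationary profile, let $v_i$ be agent $i$'s utility from a restart, and let $v_1^\star$ be agent 1's best-response value from a restart. Then $v_1^\star\ge\sum_iv_i-O(\kappa)$, where the constant depends only on $n$.
\end{lemma}

We claim that case (b) holds for all unsatisfiable formulas once $L$ is large enough in terms of $n$, $\epsilon$ and $\eta$. Suppose not. Then there is a sequence $L\to\infty$ of unsatisfiable formulas and stationary $\epsilon$-equilibria with welfare above $\Lambda(\epsilon)+\eta$.

Let $\rho:=(\kappa-\beta)/\Sigma$ be the probability of leaving the root by a restart, and pass to a subsequence along which $\rho$ converges. A fair ending at the root has probability $\beta/\Sigma\le\kappa^2$. Therefore
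\begin{equation}\label{eq:split}
U_i=R_i+\rho v_i+o(1),\qquad B_i\ge R_i^\star.
\end{equation}
If $\rho\to0$, then \eqref{eq:split} and Proposition~\ref{prop:critical} bound the limiting welfare by $\Lambda(\epsilon)$, a contradiction.

If $\rho$ has a positive limit, then eventually $\Sigma<L\kappa$. Lemma~\ref{lem:race} gives $B_i\ge1/n-o(1)$ for every $i$. Agent 1 can also keep its behavior at the root and best respond afterwards. With $w:=R_1+\rho\sum_iv_i$, Lemma~\ref{lem:sat} gives $B_1\ge w-o(1)$.

Race prizes are at most $1/n$, so $\sum_iR_i\le(1-\rho)/n$. Since $w\le R_1+\rho$, it follows that $\sum_{i\ge2}R_i\le(1-w)/n$. By \eqref{eq:split}, the welfare is $w+\sum_{i\ge2}R_i+o(1)$. Hence
\begin{align*}
\sum_ie_i&\ge\frac{n-1}{n}+\max\Big\{\frac1n,w\Big\}-w-\frac{1-w}{n}-o(1)\\
&=\frac{n-2}{n}+\frac wn+\Big(\frac1n-w\Big)_+-o(1)\ \ge\ \frac{n-2}{n}+\frac1{n^2}-o(1).
\end{align*}
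The last expression tends to $(1-1/n)^2\ge1/4$, whereas $\sum_i\epsilon_i\le1/5$. This contradiction proves Theorem~\ref{thm:hard}.\qed

\subsection{Final Step for Theorem \ref{thm:history}}

The private-bit rule gives a guarantee to each agent separately.

\begin{proposition}\label{prop:bit}
Suppose that all utilities lie in $[0,1]$, and let $\pi^\circ$ be a pure profile. There are a history-dependent $\epsilon$-equilibrium $\pi$ and numbers $q_i\in[\epsilon_i,1]$ such that
\begin{equation}\label{eq:bit}
U_i(\pi)\ge U_i(\pi^\circ)\prod_{j\ne i}q_j+\epsilon_i\Big(\frac1{q_i}-1\Big)\qquad\text{for all }i.
\end{equation}
\end{proposition}

\begin{proof}
An agent's pure strategies form a countable product of finite sets. This space is compact and metrizable, and discounting makes the utilities continuous. Mixed strategies thus form compact convex sets in the weak topology, on which the utilities are continuous and multi-affine.

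Given mixed strategies $\sigma_i$ and numbers $q_i\in[\epsilon_i,1]$, define
\[
\pi_i:=q_i\pi_i^\circ+(1-q_i)\sigma_i,\qquad C_i:=U_i(\pi_i^\circ,\pi_{-i}),\qquad G_i:=B_i(\pi)-C_i\in[0,1].
\]
Map $(\sigma,q)$ to all $(\sigma',q')$ such that $\sigma_i'$ is a best response to $\pi_{-i}$ and $q_i'=\epsilon_i/\max\{\epsilon_i,G_i\}$. This correspondence has a closed graph and nonempty convex values. It has a fixed point by the extension of Kakutani's theorem to compact convex subsets of locally convex spaces \citep{Glicksberg52}.

At the fixed point, $U_i(\pi)=C_i+(1-q_i)G_i$, so $e_i(\pi)=q_iG_i\le\epsilon_i$. Either $q_i=1$ or $G_i=\epsilon_i/q_i$, and in both cases $(1-q_i)G_i=\epsilon_i(1/q_i-1)$. Finally, all other agents are content with probability $\prod_{j\ne i}q_j$, and utilities are nonnegative. Hence $C_i\ge U_i(\pi^\circ)\prod_{j\ne i}q_j$.
\end{proof}

\emph{Lower bound.} Take $\pi^\circ=a^*$, so that $\sum_jU_j(\pi^\circ)=1$. Summing \eqref{eq:bit} gives
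\[
\SW(\pi)\ge\sum_jU_j(\pi^\circ)\Big[\prod_{i\ne j}q_i+\sum_i\epsilon_i\Big(\frac1{q_i}-1\Big)\Big]\ge\Phi(\epsilon).
\]

\emph{Upper bound.} We may assume $\Phi(\epsilon)<1$. Let $(j,\delta)$ minimize \eqref{eq:Phi}. The set $I:=\{i\ne j:\delta_i<1\}$ is then nonempty. Put
\[
P:=\prod_{i\in I}\delta_i,\qquad H:=\sum_{i\in I}(1-\delta_i),\qquad X:=\frac{PH}{1-P}.
\]
The first-order conditions give $\epsilon_i=\delta_iP$ for $i\in I$. Hence $\Phi(\epsilon)=P+PH=X+(1-X)P$, and in particular $X<1$.

Arrange the agents of $I$ on a cycle. In a single stage, each chooses to \emph{pass} or to \emph{take}, and the other agents have no choice. If all pass, agent $j$ receives $1$. Otherwise a starting point is drawn, equal to the successor of $i$ with probability $(1-\delta_i)/H$, and the first taker from that point on receives $X$. Everyone else receives zero. The starting probabilities will make all takers equally likely to win at $\delta$, as in fair contention resolution \citep{FV10}. The game is normalized, and passing probabilities $q$ yield the welfare
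\begin{equation}\label{eq:cycleSW}
X+(1-X)\prod_{i\in I}q_i.
\end{equation}

Let $T_i(q)$ be the probability that nobody ahead of $i$ takes. It is a polynomial in $q$ with nonnegative coefficients, and $e_i(q)=Xq_iT_i(q)$. With indices taken around the cycle, a telescoping sum gives
\[
T_i(\delta)=\frac1H\sum_{k=1}^{|I|}(1-\delta_{i-k})\prod_{l=1}^{k-1}\delta_{i-l}=\frac{1-P}{H}.
\]
Thus $e_i(\delta)=\delta_iP=\epsilon_i$.

Consider $F(q):=\sum_{i\in I}(1/\delta_i-1)e_i(q)$. As a polynomial with nonnegative coefficients, $F$ is convex in the variables $\log q_i$. The expected payment to the takers satisfies the identity
\[
\sum_{i\in I}\Big(\frac1{q_i}-1\Big)e_i(q)=X\Big(1-\prod_{i\in I}q_i\Big).
\]
Differentiating it with respect to $\log q_k$ at $q=\delta$ gives
\[
\frac{\partial F}{\partial\log q_k}(\delta)=\frac{e_k(\delta)}{\delta_k}-XP=(1-X)P\qquad\text{for every }k\in I.
\]
By convexity, every positive $q$ satisfies
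\[
F(q)\ge F(\delta)+(1-X)P\,\log\frac{\prod_{i\in I}q_i}{P}.
\]
An $\epsilon$-equilibrium has $F(q)\le F(\delta)$, and hence $\prod_iq_i\le P$. This also holds if some $q_i$ is zero. By \eqref{eq:cycleSW}, its welfare is at most $\Phi(\epsilon)$. This proves Theorem~\ref{thm:history}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:bimatrix}]
Let $(u_1,u_2)\in[0,1]^2$ be the payoffs of an optimal action pair. By \eqref{eq:bit}, some $\epsilon$-equilibrium has welfare at least
\[
\big[u_1q_2+\epsilon(1/q_2-1)\big]+\big[u_2q_1+\epsilon(1/q_1-1)\big].
\]
Since $u_1\le1$, the first bracket is at least $u_1(q_2+\epsilon/q_2-\epsilon)\ge u_1(2\sqrt\epsilon-\epsilon)$. The second is bounded in the same way. Tightness follows from the game above, whose entries lie in $[0,1]$.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

The table evaluates the guarantees using Remark~\ref{rem:pure} and Lemma~\ref{lem:closed}.

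\begin{center}
\begin{tabular}{lccc}
\hline
Agents and tolerances & Pure & Stationary & History-dependent\\
\hline
$n=2$, $\epsilon=0.01$ & $0$ & $0.02$ & $0.19$\\
$n=2$, $\epsilon=0.25$ & $0$ & $0.5$ & $0.75$\\
$n=2$, $(\epsilon_1,\epsilon_2)=(10^{-4},10^{-2})$ & $0$ & $0.002$ & $0.0199$\\
$n=2$, $(\epsilon_1,\epsilon_2)=(10^{-4},0.25)$ & $0$ & $0.01$ & $0.0199$\\
$n=3$, $\epsilon=0.001$ & $0$ & $0.0015$ & $0.028$\\
\hline
\end{tabular}
\end{center}

For the first row, the earlier bound of \citet{CFJ15} for bimatrix games is about $2.5\times10^{-5}$. The third and fourth rows show an effect specific to stationarity. With history-dependent strategies, only the less tolerant of two agents matters. With stationary strategies, the other agent's tolerance matters too, because it must refrain from outrunning the first.

The last example concerns objectives that require every agent to benefit, such as the product of utilities considered by \citet{KDS26}.

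\begin{example}[No Stationary Guarantee for Fair Objectives]
Let $n\ge3$ and let the common tolerance satisfy $\epsilon<(n-2)/(n-1)$. At each stage, agents $1,\dots,n-1$ choose to wait or to take. If anyone takes, the game ends and the takers share a payment of $1$ equally. Otherwise, with probability $\beta$ the game ends and pays $1/n$ to all $n$ agents. Waiting forever maximizes the sum, the product and the minimum of the utilities.

Fix $\eta>0$, and suppose that a stationary profile gives agent $n$ at least $\eta$. If $\tau$ is the probability that someone takes at a given stage, then $\tau\eta\le\beta$. Each of the first $n-1$ agents obtains at least $1-\tau$ by taking at once, while one of them has utility at most $1/(n-1)$. That agent's deviation gain is at least $(n-2)/(n-1)-\beta/\eta$, which exceeds $\epsilon$ for small $\beta$.

So every stationary $\epsilon$-equilibrium gives agent $n$ less than $\eta$, and no positive fraction of the optimal product or minimum can be guaranteed. In contrast, Proposition~\ref{prop:bit} gives every agent at least a fraction $\epsilon^{n-1}$ of its utility at any pure target profile, in every normalized game.
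\end{example}

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case tradeoff between tolerance and additive welfare in discounted stochastic games, for all tolerance profiles and for both stationary and history-dependent strategies. For small tolerances, the stationary guarantee is also the threshold above which equilibrium selection is NP-hard. The results bear on the design of decentralized learning schemes. A search over pure strategies may gain nothing from tolerance, randomization gives a linear return, and memory is needed for a larger return or, with three or more agents, for any guarantee of fairness.

Our positive results establish existence and do not give an efficient algorithm. Computing stationary equilibria is PPAD-hard in general \citep{DGZ23}. The threshold rule uses only an agent's own value functions together with the socially optimal values and actions, so it is natural to ask which decentralized dynamics converge to it. It also remains open how the guarantee grows from $\Lambda$ to $\Phi$ with the amount of memory, and whether two stationary agents can always secure a positive fraction of the optimal product.

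\appendix

\section{Proof of Lemma \ref{lem:closed}}\label{app:closed}

For a common tolerance, the inequality of arithmetic and geometric means gives
\[
\prod_{i\ne j}q_i+\sum_{i\ne j}\frac{\epsilon}{q_i}\ge n\epsilon^{1-1/n},
\]
with equality at $q_i=\epsilon^{1/n}$. This is the formula for $\Phi$. For two agents, the same argument gives $\min_i(2\sqrt{\epsilon_i}-\epsilon_i)$, and $2\sqrt u-u$ is increasing on $[0,1]$.

The $i$th summand in \eqref{eq:Lambda} is the smaller of $\alpha_i$ and $\epsilon_i\alpha_i/(1-\alpha_i)$, where the latter is infinite at $\alpha_i=1$. For two agents, the four ways of choosing these expressions have the minima
\[
2\sqrt{\epsilon_1\epsilon_2},\qquad2\sqrt{\epsilon_1}-\epsilon_1,\qquad2\sqrt{\epsilon_2}-\epsilon_2,\qquad1.
\]
Their minimum is the stated value.

For a common tolerance $\epsilon\le(1-1/n)^2$, put $\mu:=\epsilon n^2/(n-1)^2\le1$. Both $\alpha_i$ and $\epsilon\alpha_i/(1-\alpha_i)$ are at least $\mu\alpha_i-(\sqrt\mu-\sqrt\epsilon)^2$. For the second expression, this follows from $\epsilon/(1-\alpha_i)+\mu(1-\alpha_i)\ge2\sqrt{\mu\epsilon}$. Summing gives
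\[
\Lambda\ge\mu-\frac{n\epsilon}{(n-1)^2}=\frac{n\epsilon}{n-1},
\]
and uniform $\alpha$ attains this value.\qed

\section{Proof of Lemma \ref{lem:race}}\label{app:race}

Let $\pi_i(\ell)$ be the probability that agent $i$ chooses level $\ell$. It eventually wins at that level with probability $\pi_i(\ell)\lambda_\ell/\Sigma$. Let $\alpha_i:=\sum_\ell\pi_i(\ell)\lambda_\ell/\Sigma$, so that $\sum_i\alpha_i\le1$.

Let $k$ be the least index with $\lambda_k\le\Sigma$. It exists because $\lambda_{L+1}=\kappa\le\Sigma$. Set $y:=\min\{k/L,1\}$. If $\Sigma<L\kappa=\lambda_L$, then $k=L+1$ and $y=1$.

Levels $\ell\le k$ pay at most $z_i(y)$. Levels $\ell>k$ have speed at most $\Sigma/L$ and pay at most $1$. Hence $R_i\le\alpha_iz_i(y)+1/L$.

If $k\ge2$, then $\lambda_{k-2}=L\lambda_{k-1}>L\Sigma$. By always choosing level $k-2$, agent $i$ wins with probability at least $\lambda_{k-2}/(\lambda_{k-2}+\Sigma)\ge1-1/L$. Allowing for the rounding of prizes, we get $R_i^\star\ge z_i((k-2)/L)-2/L$. This is $z_i(y)-o(1)$ because $z$ is uniformly continuous. If $k\le1$, then $z_i(y)\le z_i(1/L)=o(1)$ and $R_i^\star\ge0$. All errors depend only on $L$ and $z$.\qed

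\section{Proof of Lemma \ref{lem:sat}}\label{app:sat}

All implicit constants depend only on $n$, and we may assume that $\kappa$ is small. Let $\varphi$ be the probability of a fair ending, starting from a restart. Agents other than agent 1 are paid only at a fair ending, so $\sum_{i\ge2}v_i\le\varphi$. If $\varphi\le\kappa$, then $v_1^\star\ge v_1\ge\sum_iv_i-\kappa$. Assume from now on that $\varphi>\kappa$.

Call the play from a restart until the next restart or the end of the game a \emph{round}. Under a stationary profile, rounds are independent and identically distributed. A round has one clause stage. Each literal stage leads to another with probability at most $1-1/(2n)$, so the expected number of literal stages is at most $2n$. Thus a round has a fair ending with probability at most $(2n+1)\beta$.

For a literal $\xi$, let $\nu(\xi)$ be the probability that agent 2 chooses $\xi$ at a uniformly random clause, and let $g(\xi)$ be its probability of halting at $\xi$. Put $\bar g:=\sum_\xi\nu(\xi)g(\xi)$. A round ends the game with probability at least $(1-\beta)^2\bar g\ge\bar g/4$. Now $\varphi$ is the probability that a round has a fair ending divided by the probability that it ends the game. Therefore $\varphi\bar g/4\le(2n+1)\beta$, and
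\[
\bar g=O(\beta/\kappa)=O(\kappa^2/M^2).
\]

Every clause contains a literal with $\nu\ge1/(3M)$. If no two such literals were opposite, setting all of them to true would satisfy the formula. So there is a literal $\xi$ with $\nu(\xi),\nu(\neg\xi)\ge1/(3M)$. It follows that
\[
g(\xi),\ g(\neg\xi)\le3M\bar g=O(\kappa^2/M).
\]

Let agent 1 gamble at $\xi$ and nowhere else. A round now has at most three stages. It ends with a successful gamble with probability at least
\[
(1-\beta)^2\,\nu(\xi)\,\frac{1-g(\xi)}{2n}=\Omega(1/M).
\]
It ends the game in any other way with probability at most $3\beta+\bar g+g(\neg\xi)=O(\kappa^2/M)$. Hence agent 1 eventually receives $1$ with probability $1-O(\kappa^2)$. Since $\sum_iv_i\le1$, the lemma follows.\qed

\end{document}
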